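# A square-root law for two-diagonal preconditioners with varying parameters: M-matrices and, locally, multilinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Jacobi type iteration for $\mathcal A\mathbf x^{m-1}=\mathbf b$ with preconditioners that have one upper and one lower off-diagonal, at offsets $s$ and $k$. The entries may change from step to step, and the main diagonal may be complex. We consider all $n\times n$ M-matrices, including dense and nonsymmetric ones, whose condition parameter is at most $\kappa$, where $2n\le\kappa\le n^{O(1)}$. If $s$ and $k$ are coprime and within a factor two of each other, the worst-case number of steps needed to halve the error is $(s+k+\frac n{s+k})\,n^{o(1)}$. No fixed offsets do better than $\sqrt n/2$, so the best fixed offsets need $n^{1/2+o(1)}$ steps. Equal fixed offsets need between $n/2$ and $n$ steps, and varying offsets need only $n^{o(1)}$. The same bounds govern local convergence for strong $\mathcal M$-tensors with positive right-hand sides. The upper bounds are existence results in exact arithmetic.

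## 1. Introduction

Discretized differential equations, tensor complementarity problems and models in data analysis lead to the multilinear system
$$\mathcal A\mathbf x^{m-1}=\mathbf b,\tag{1}$$
where $\mathcal A$ is a real tensor of order $m$ and dimension $n$, and
$$(\mathcal A\mathbf x^{m-1})_i=\sum_{i_2,\dots,i_m=1}^n a_{ii_2\dots i_m}x_{i_2}\cdots x_{i_m}.$$

Ding and Wei [2] showed that (1) has exactly one positive solution when $\mathcal A$ is a strong $\mathcal M$-tensor and $\mathbf b>0$. Liu et al. [3] developed tensor splitting methods for computing it. Li et al. [4] accelerated these methods with a superdiagonal preconditioner, which Gunawardena et al. [5] and Kohno et al. [6] had used for matrices. Beik et al. [7] treated a general class of preconditioners taken from the majorization matrix. Guo [8] analysed splitting methods through the Jacobian of the iteration at the solution. Khosravi Dehdezi and Karimi [1] introduced a preconditioner with one upper and one lower off-diagonal at arbitrary offsets $s$ and $k$. Their comparison theorems concern parameters in $[0,1]$, while their best results in two experiments use much larger ones.

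These comparisons leave open how fast the two-diagonal family can be made and which offsets should be chosen. For general M-matrices, the best bounds we know of are $O(\kappa)$ steps, from the plain Jacobi method, and $n$ steps, from Richardson's method with complex parameters (see [9]). Here $\kappa$ is the condition parameter of Definition 2. Greenbaum and Rodrigue [10] studied a related question, the best single symmetric preconditioner with a given pattern.

We answer the two questions in the worst case, for free step-dependent entries and a complex main diagonal. Put
$$\Lambda=(\log n\kappa)^{\log\log n},$$
which is $n^{o(1)}$ for polynomially bounded $\kappa$. We prove the following.

* If $s,k$ are coprime and $1/2\le s/k\le2$, then $(s+k+\frac n{s+k})\Lambda^{O(1)}$ steps halve the error.
* For $\kappa\ge2n$ this is optimal up to the factor $\Lambda^{O(1)}$, and every fixed pair needs at least $\sqrt n/2$ steps.
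* If the offsets may also vary, then $\Lambda^{O(1)}$ steps suffice.

For $m=2$, one sequence of preconditioners serves every right-hand side and every starting vector. For $m>2$, the sequence depends on the Jacobian at the solution and the conclusion is local.

Outside this family, M-matrix systems can be solved in nearly linear time [11, 12]. Forster et al. [13] solve undirected Laplacian systems in $n^{o(1)}(\sqrt n+\text{diameter})$ rounds of distributed computation. These methods have auxiliary storage and access to individual matrix entries. A Jacobi type iteration stores only its iterate and sees it only through the residual, in which a dense matrix mixes all components. Our main task is to use some components of the iterate as wires and others as memory despite this mixing. The idea of computing in storage that is already occupied is familiar from catalytic computation [14]. We also borrow the elimination of random diagonally dominant blocks from [15].

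Section 2 contains definitions and lemmas. Section 3 states and proves the bounds. Section 4 gives examples, and Section 5 concludes.

## 2. Preliminaries

The elements of $[n]=\{1,\dots,n\}$ are called *sites*. We assume $n\ge4$ and take logarithms to base 2. The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm, $\mathbf 1$ is the all-ones vector, and $\mathbf x^{[p]}$ is the entrywise power. For $S\subseteq[n]$, $A/S$ is the Schur complement obtained by eliminating $A_{SS}$. Vectors and matrices indexed by subsets are padded with zeros when necessary.

**Definition 1.** $\mathcal A$ is a *strong $\mathcal M$-tensor* if $\mathcal A=\eta\mathcal I-\mathcal B$, where $\mathcal I$ is the identity tensor, $\mathcal B\ge0$, and $\eta$ exceeds the spectral radius of $\mathcal B$. Equivalently, its off-diagonal entries are nonpositive and $\mathcal A\mathbf x^{m-1}>0$ for some $\mathbf x>0$ (see [8]).

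**Definition 2.** A real square matrix is *$\kappa$-dominant* if its off-diagonal entries are nonpositive, its diagonal entries are at most $1$, and its row sums are at least $1/\kappa$.

Such a matrix satisfies $\|A\|\le2$ and $\|A^{-1}\|\le\kappa$. Its principal submatrices and Schur complements are again $\kappa$-dominant. Every nonsingular M-matrix $B$ has a positive diagonal scaling of this form: with $v=B^{-1}\operatorname{diag}(B)\mathbf 1$, take $\operatorname{diag}(b_{ii}v_i)^{-1}B\operatorname{diag}(v)$ and $\kappa=\|B^{-1}\operatorname{diag}(B)\|$.

The *walk* of a $\kappa$-dominant matrix $A$ jumps from $x$ to $y\ne x$ with probability $-A_{xy}/A_{xx}$, and dies with the remaining probability. For $S\subseteq[n]$ define
$$\Pi_Se=A_{SS}^{-1}(Ae)_S,\qquad H_S=I-\Pi_S .$$
The vector $H_Se$ agrees with $e$ outside $S$ and has zero residual on $S$. The entry $(H_S)_{xy}$ is the probability that $y$ is the first position outside $S$ of the walk from $x$. Hence $H_S\ge0$ and $\|H_S\|\le1$.

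We call $I-ZA$ the *step for $A$ with matrix $Z$*.

**Lemma 1.**

1. If $Z_1,\dots,Z_t$ are supported on $S\times S$ and $E=\prod_j(I-Z_jA_{SS})$, then $\prod_j(I-Z_jA)=H_S+E\,\Pi_S$.
2. If $Z$ is supported on $S^c\times S^c$, then $H_S(I-ZA)H_Se=H_S\big(I-Z(A/S)\big)e_{S^c}$.

**Proof.** We have $Z_jAH_S=0$, and $I-Z_jA$ acts as $I-Z_jA_{SS}$ on vectors supported on $S$. This gives part 1. Part 2 follows from $(AH_Se)_{S^c}=(A/S)e_{S^c}$, because $H_Se$ depends only on $e_{S^c}$. Both parts need only the invertibility of $A_{SS}$. ∎

The *routing number* of a graph is the least $t$ such that every permutation of its vertices can be performed in $t$ rounds of disjoint swaps along edges.

**Lemma 2** ([16]). The $X\times Y$ grid has routing number $O(X+Y)$, and the hypercube of dimension $d$ has routing number $O(d)$.

The next lemma uses Matérn's thinning [17].

**Lemma 3.** A graph with all degrees less than $d$ has a random independent set $J$ such that, for every vertex set $X$,
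$$\Pr(X\subseteq J)\le(2d)^{-|X|},\qquad \Pr(X\cap J=\emptyset)\le e^{-|X|/(4d^3)}.$$

**Proof.** Mark vertices independently with probability $1/(2d)$, and keep the marked vertices that have no marked neighbour. The first bound is clear. The set $X$ contains at least $|X|/d^2$ vertices with disjoint closed neighbourhoods. These are kept independently, each with probability at least $1/(4d)$. ∎

For $1\le s,k\le n-1$, let $\mathcal P(s,k)$ be the set of matrices
$$P=D+S^s+K^k,$$
where $D$ is complex diagonal, $S^s$ is real and supported on the positions $(i,i+s)$, and $K^k$ is real and supported on the positions $(i,i-k)$. In [1], $D=I$ and the other entries are $-\alpha_ia_{i(i+s)\dots(i+s)}$ and $-\beta_ia_{i(i-k)\dots(i-k)}$. Here all entries are free.

The Jacobi type splitting $P\mathcal A=\mathcal I-(\mathcal I-P\mathcal A)$, denoted by $\mathcal E_2-\mathcal F_2$ in [1], gives the iteration
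$$\mathbf x_j^{[m-1]}=\mathbf x_{j-1}^{[m-1]}+P_j\big(\mathbf b-\mathcal A\mathbf x_{j-1}^{m-1}\big).\tag{2}$$
Near a positive vector we use principal roots. A matrix in $\mathcal P(s,k)$ passes the residual at site $x$ along the *arcs* $x\to x-s$ and $x\to x+k$.

**Proposition 1.** Let $\mathcal A$ be a strong $\mathcal M$-tensor, $\mathbf b>0$, and $\mathbf x_*$ the positive solution of (1). Put
$$\mathbf y_*=\mathbf x_*^{[m-1]},\qquad Y=\operatorname{diag}(\mathbf y_*),\qquad R=\operatorname{diag}(a_{i\dots i}\,y_{*i}),\qquad \kappa=\max_iR_{ii}/b_i .$$
There is a $\kappa$-dominant matrix $A$ such that (2), written for the relative error $e=Y^{-1}(\mathbf x^{[m-1]}-\mathbf y_*)$, has derivative $I-(Y^{-1}P_jR)A$ at $e=0$.

**Proof.** The map $\mathbf x^{[m-1]}\mapsto\mathcal A\mathbf x^{m-1}$ is analytic near $\mathbf y_*$ and homogeneous of degree one. Its Jacobian $J$ at $\mathbf y_*$ has nonpositive off-diagonal entries and $J_{ii}\le a_{i\dots i}$. Euler's identity gives $J\mathbf y_*=\mathbf b$. Take $A=R^{-1}JY$. ∎

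Positive diagonal scalings preserve $\mathcal P(s,k)$. The following quantity therefore describes both the linear problem and the local multilinear problem.

**Definition 3.** $T(n,\kappa;s,k)$ is the least $t$ such that every $\kappa$-dominant $n\times n$ matrix $A$ admits $P_1,\dots,P_t\in\mathcal P(s,k)$ with
$$\|(I-P_tA)\cdots(I-P_1A)\|\le\tfrac12 .$$
$T_{\rm var}(n,\kappa)$ is defined in the same way, with offsets that may change at every step.

## 3. The preconditioned Jacobi type schemes with varying parameters

**Theorem 2.** If $\kappa\ge2n$, then for all $s,k$,
$$T(n,\kappa;s,k)\ge\frac12\max\Big\{\min(s+k,n),\ \frac{n\gcd(s,k)}{\min(s,k)}\Big\}\ge\frac{\sqrt n}2 .$$

**Theorem 3.** There is an absolute constant $c$ such that the following hold for all $n\ge4$ and $\kappa\ge1$.

(a) If $\gcd(s,k)=1$ and $1/2\le s/k\le2$, then $T(n,\kappa;s,k)\le\big(s+k+\frac n{s+k}\big)\Lambda^c$.

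(b) $T_{\rm var}(n,\kappa)\le\Lambda^c$.

Theorem 2 is proved in Section 3.1. For Theorem 3, Section 3.2 solves the system with few steps whose matrices are diagonal or have few nonzero entries in arbitrary positions. Sections 3.3–3.5 then reproduce these steps using two diagonals.

### 3.1. The lower bound

**Proof of Theorem 2.** We use the usual argument that information travels at finite speed. Suppose that $[n]$ is partitioned into nonempty classes $V_1,\dots,V_q$ such that every arc from $V_i$ ends in some $V_j$ with $j\le i+1$. Choose $v_i\in V_i$ and put $\gamma=1-1/(2n)$. Let $A$ have unit diagonal, entries $A_{v_iv_{i-1}}=-\gamma$ for $2\le i\le q$, and zeros elsewhere. It is $\kappa$-dominant.

Take the initial error with $e_{v_i}=\gamma^{i-1}$ and all other entries zero. It has norm $1$, its entry at $v_q$ exceeds $1/2$, and its residual is supported on $v_1$. Multiplication by $P_j$ or by $A$ advances a support by at most one class. Thus $t$ steps change the error only in $V_1,\dots,V_{2t-1}$, and halving it requires $t\ge q/2$.

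We give two such partitions.

First, both kinds of arc add $k$ modulo $s+k$. List the residues orbit by orbit, each orbit in cyclic order, and discard the residues that do not occur in $[n]$. This gives $q=\min(s+k,n)$.

Second, let $g=\gcd(s,k)$ and classify $x$ by $(x\bmod g,\lfloor x/k\rfloor)$, in lexicographic order. Each class has at most $k/g$ elements, so $q\ge gn/k$. The reflection $x\mapsto n+1-x$ interchanges $s$ and $k$ and gives $q\ge gn/s$.

Finally, either $s+k\ge\sqrt n$ or $n/\min(s,k)\ge\sqrt n$. ∎

### 3.2. Elimination by diagonal and sparse steps

By the Cayley–Hamilton theorem, the $n$ steps with $P_j=\lambda_j(A)^{-1}I$ have product zero. Hence
$$T_{\rm var}(n,\kappa)\le T(n,\kappa;s,k)\le n,\tag{3}$$
and from now on we may assume that $n$ exceeds a large absolute constant. Put $L=\log(n\kappa)$. In this subsection $A$ is any $\kappa$-dominant matrix of order at most $n$, and all matrices are real.

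**Lemma 4.** Let $\emptyset=S_0\subseteq\dots\subseteq S_q$ and $B_i=A_{S_iS_i}/S_{i-1}$. Suppose that for each $i$ some product of at most $t$ steps for $B_i$, with matrices of norm at most $(n\kappa)^2$, has norm at most $1/4$. Then some product of $(O(t^2L))^q$ steps for $A_{S_qS_q}$, with these same matrices, has norm at most $1/2$.

**Proof.** We use induction on $i$. Let $A'=A_{S_iS_i}$, and let $H$ be the matrix $H_{S_{i-1}}$ formed for $A'$. If $Z_1,\dots,Z_t$ are the matrices given for $B_i$, then Lemma 1(2) yields
$$\|H(I-Z_tA')H\cdots H(I-Z_1A')H\|\le1/4 .$$
By Lemma 1(1), $p$ repetitions of the sequence already built for $S_{i-1}$ approximate $H$ within $2^{1-p}$. Every factor above has norm at most $3(n\kappa)^2$. So for a suitable $p=O(tL)$, replacing each $H$ by this approximation changes the product by at most $1/4$. The number of steps grows by a factor $O(t^2L)$. ∎

The following *diagonal round* enlarges a set $S_{i-1}$, as in [15]. Mark each remaining site independently with probability $1/4$. Add a marked site to the set if one jump of the walk of $A/S_{i-1}$ takes it to a marked site with probability at most $1/2$. By Markov's inequality, each remaining site is added with probability at least $1/8$. Two ordinary Jacobi steps for the resulting block $B_i$ have product of norm at most $1/4$. Their matrices are diagonal, of norm at most $\kappa$.

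Call $A$ *$r$-short* if, from every start, its walk visits more than $r$ distinct sites with probability at most $1/8$.

**Lemma 5.** Suppose that a random set $\Omega$ misses each given set of more than $r$ sites with probability at most $n^{-2}$. Let $F$ be its complement. Then $A_{FF}$ is $r$-short with probability at least $1-8/n$.

**Proof.** Fix a start. Consider the probability that the walk of $A$ visits $r+1$ distinct sites and that the first $r+1$ of them avoid $\Omega$. Its expectation over $\Omega$ is at most $n^{-2}$. Apply Markov's inequality and sum over the starts. ∎

**Lemma 6.** Let $A$ be $r$-short and of order $N\le n$, where $r\le n$.

1. If $r=O(\log n)$, some product of $\Lambda^{O(1)}$ steps with diagonal matrices of norm at most $\kappa$ has norm at most $1/2$.
2. Some product of $O(\log n)$ steps has norm at most $1/4$, where each matrix has norm at most $2r\kappa$ and $O(Nr^5\log n)$ nonzero entries.

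**Proof.** 1. Perform $q=O(\log r)$ diagonal rounds, so that each site lies outside the resulting set $S$ with probability at most $1/(8r)$. A walk then visits a site outside $S$ with probability at most $1/8+1/8$. Thus $\mathbb E\,H_S\mathbf 1\le\frac14\mathbf 1$.

Take $p=\lceil\log n\rceil+1$ independent copies of $S$. The product of their matrices $H_S$ is nonnegative, and the expected sum of its entries is at most $n4^{-p}\le1/4$. Fix an outcome for which its norm is at most $1/4$. By Lemmas 4 and 1(1), each factor can be approximated within $1/(8p)$ by $(O(L))^q\,O(\log p)$ diagonal steps. The total error is at most $1/4$.

2. Let $h(x,y)$ be the probability that the walk from $x$ visits $y$. By the strong Markov property, it visits more than $jr$ distinct sites with probability at most $8^{-j}$. Hence $\sum_yh(x,y)\le2r$. The set
$$U_x=\{y:\ h(x,y)\ge1/(8r^2)\}$$
therefore contains $x$ and has at most $16r^3$ elements.

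Let row $x$ of $Z_0$ be row $x$ of $A_{U_xU_x}^{-1}$. Then $\|Z_0\|\le\kappa$, and row $x$ of $V=I-Z_0A$ is row $x$ of $H_{U_x}$. In particular $0\le V_{xy}\le1/(8r^2)$.

The substochastic matrix $V$ describes the successive positions $x_0,x_1,\dots$ of the walk, where $x_{j+1}$ is the next position outside $U_{x_j}$. The probability that $x_0,\dots,x_r$ exist and contain a repetition is at most $1/8$. The probability that they exist and are distinct is also at most $1/8$. Hence $\|V^r\|\le1/4$, and $G=(I-V)^{-1}$ satisfies
$$G\ge0,\qquad\|G\|\le2r,\qquad GZ_0A=I .$$

Form $\widetilde G$ by replacing each row of $G$ with its row sum times the empirical distribution of $O(r^2\log n)$ independent samples from that row. Put $Z=\widetilde GZ_0$. It has the stated norm and sparsity. For a fixed real vector $e$,
$$(I-ZA)e=(G-\widetilde G)Z_0Ae,\qquad \|Z_0Ae\|\le2\|e\| .$$
With a suitable constant in the sample size, Hoeffding's inequality gives $\|(I-ZA)e\|\le\|e\|/2$ with probability at least $1-n^{-3}$.

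Apply $\lceil\log4n\rceil$ independent copies of this step. With positive probability, the image of every coordinate vector is halved each time. All entries of the product are then at most $1/(4n)$ in absolute value. ∎

**Proposition 4.** Some product of $\Lambda^{O(1)}$ steps for $A$ has norm at most $1/2$, where each matrix has norm at most $(n\kappa)^2$ and is either diagonal or has at most $n/\log^{11}n$ nonzero entries.

**Proof.** We build a chain for Lemma 4. Write the number of sites not yet eliminated as $n/\Gamma$. First use $O(\log\log n)$ diagonal rounds, choosing outcomes that remove at least one eighth of the remaining sites, until $\Gamma\ge\log^{36}n$.

In each later round, retain every remaining site independently with probability $\frac14\Gamma^{-1/10}$ and eliminate the others. By Lemma 5 and Markov's inequality, some outcome retains at most $n/\Gamma^{11/10}$ sites and has an $r$-short eliminated block, with $r=\lceil8\Gamma^{1/10}\ln n\rceil$. For this block, the matrices of Lemma 6(2) have
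$$O(n\Gamma^{-1/2}\log^6n)\le n/\log^{11}n$$
nonzero entries. After $O(\log\log n)$ rounds no site remains. Apply Lemma 4 with $t=O(\log n)$ and $q=O(\log\log n)$. ∎

### 3.3. Passing residuals along two diagonals

Fix a $\kappa$-dominant $n\times n$ matrix $A$, and put $w=\lceil\log^{10}n\rceil$. We treat the two parts of Theorem 3 together.

* In case (a), a step is *admissible* if its matrix lies in $\mathcal P(s,k)$. Put $\sigma=s+k$ and $\Delta=\sigma+n/\sigma$. By (3) we may assume $10w\le\sigma\le n/30$.
* In case (b), a step is *admissible* if its matrix lies in $\mathcal P(j,j)$ for some $j$. Put $\Delta=\log n$.

All implied constants below are uniform in $n,\kappa,s,k$ and $A$.

**Definition 4.** A number or matrix is *moderate* if its norm is at most $2^{\Lambda^{O(1)}}$. A moderate matrix is *cheap* if, for every constant $a$, it lies within $2^{-\Lambda^a}$ of a product of $\Lambda^{O_a(1)}$ admissible steps.

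We write $\varepsilon=2^{-\Lambda^a}$, where $a$ is any sufficiently large constant. The symbol $O(\varepsilon^j)$ stands for $\varepsilon^j$ times a matrix whose moderate bound does not depend on $a$. Two rules follow directly from the definition.

* A product of $\Lambda^{O(1)}$ cheap matrices is cheap.
* If $E$ is moderate and, for every such $\varepsilon$, some cheap matrix equals $E+O(\varepsilon)$, then $E$ is cheap.

Let $\Omega\subseteq[n]$ have complement $F$. Let $\Sigma$ be $A/F$ with its rows scaled to have unit diagonal. It is $\kappa$-dominant, and the scaling factors lie in $[1,\kappa]$. We identify a matrix $E$ on $\mathbb C^\Omega$ with the map $e\mapsto H_FEe_\Omega$ on $\mathbb C^n$. This identification preserves products and norms.

We shall partition $\Omega$ into *tiles*, and choose a graph on the tiles with an automorphism $\tau$. A site $x$ in a tile $U$ is *linked* to a site $y\ne x$ if $y\in\tau(V)$, where $V$ is $U$ or a neighbour of $U$. A *link matrix* is a moderate real matrix $Q$ such that $Q_{yx}\ne0$ only if $x$ is linked to $y$.

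**Proposition 5.** These objects can be chosen with the following properties.

1. There are at least $n/(4w)$ tiles, each with between $\log^8n$ and $4w$ sites. The routing number of the graph and the order of $\tau$ are $O(\Delta)$.
2. $I-D\Sigma$ is cheap for every moderate complex diagonal matrix $D$.
3. For every link matrix $Q$ and every $\varepsilon$, some cheap matrix equals $I+\varepsilon Q\Sigma+O(\varepsilon^2)$.

**Proof.** *Case (b).* Take $\Omega=[n]$ and a power of two $\nu$ with $w\le n/\nu<2w$. The tiles are the sets $\{x: jn/\nu<x\le(j+1)n/\nu\}$ for $0\le j<\nu$. Join two tiles if their numbers differ in one binary digit, and let $\tau$ be the identity. Part 1 follows from Lemma 2, and part 2 is immediate.

A link matrix is a sum of $O(w\log n)$ matrices $Q_j$, each supported on one diagonal. Thus
$$\prod_j(I+\varepsilon Q_j\Sigma)=I+\varepsilon Q\Sigma+O(\varepsilon^2)\tag{4}$$
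proves part 3.

*Case (a): the tiles.* Define the *phase* $\varphi(x)\in\mathbb Z_\sigma$ by $x\equiv k\varphi(x)\pmod\sigma$. Every arc increases the phase by one. Split $\mathbb Z_\sigma$ into $X\ge5$ consecutive intervals with lengths in $[w,2w)$. Split $[n]$ into $Y$ consecutive intervals with lengths in $[\sigma,2\sigma)$. The box $(i,j)$ consists of the sites of the $j$th interval of $[n]$ whose phase lies in the $i$th interval of $\mathbb Z_\sigma$. It has between $w$ and $4w$ sites.

Apply Lemma 3 to the graph that joins distinct sites whose difference is $ik-js$ with $|i|,|j|\le30$. Its degrees are bounded by a constant. Divide each box into $\lceil\log^8n\rceil$ nearly equal parts, which have size of order $\log^2n$. By Lemmas 3 and 5, there is an independent set $\Omega$ that meets every part and for which $A_{FF}$ is $O(\log n)$-short.

The tiles are the intersections of $\Omega$ with the boxes. Their graph is the $X\times Y$ grid, closed cyclically in the first coordinate, and $\tau(i,j)=(i+3,j)$. Lemma 2 gives part 1. By Lemmas 6(1) and 1(1), $H_F$ is cheap, so Lemma 1(2) gives part 2.

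*Case (a): paths.* We claim that if $x$ is linked to $y$, there is a path of at most $10w$ arcs from $x$ to $y$ with all interior sites in $F$. We know that $|x-y|\le4\sigma$ and that $\varphi(y)-\varphi(x)\equiv t$ for some $t\in[w,10w]$. Also $\sigma/3\le s,k\le2\sigma/3$.

Starting at a site of $\Omega$, *steer* a path towards a level $h\in[5\sigma,n-5\sigma]$ as follows. At a site $z\le h$ prefer $z+k$, and otherwise prefer $z-s$. If the preferred site lies in $\Omega$, make a *detour* by taking the other arc.

Since $\Omega$ is independent, a detour does not land in $\Omega$. For the same reason, each detour is immediately preceded by at least 20 preferred moves. Indeed, a blocked site would otherwise be adjacent, in the graph defining $\Omega$, to the previous blocked site or to the start. These sites are distinct because their phases differ.

Preferred moves stay in $[n]$, and 20 of them bring the path into $[4\sigma,n-4\sigma]$, even if the level changes meanwhile. So detours also stay in $[n]$. Every 21 moves bring the path at least $5\sigma$ closer to the level, until it comes within $\sigma$. After that it remains within $2\sigma$. The same statements hold for paths constructed backwards.

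Choose $h\in[10\sigma,n-10\sigma]$ within $10\sigma$ of $x$. Steer $x_0=x,x_1,\dots,x_{400}$ towards $h-5\sigma$ for 200 moves and then towards $h+5\sigma$. Steer $y_t=y,y_{t-1},\dots,y_0$ backwards towards $h$. The difference $x_j-y_j$ is a multiple of $\sigma$ and changes by $0$ or $\pm\sigma$ at each move. It is negative at $j=200$ and positive at $j=400$. The two paths therefore meet. Joining them and deleting loops proves the claim.

*Case (a): disjoint paths.* Consider a vertex-disjoint family of these paths. Let the $i$th run from $x_i$ to $y_i$, with $\ell_i$ arcs and last interior site $z_i$. Let $Q$ have moderate real entries $q_i$ at the positions $(y_i,x_i)$ and zeros elsewhere. We show that $H_F(I-QA)H_F$ is cheap.

Let $B_{vu}=1$ for every path arc $u\to v$ with $v\in F$, and let the other entries of $B$ vanish. Put $A'=(I-\varepsilon B)A$. Let $D_j$ be the diagonal matrices that Lemma 6(1) gives for $A_{FF}$. Each
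$$I-D_jA'=I-D_j(I-\varepsilon B)A$$
is an admissible step, and $\|\prod_j(I-D_jA'_{FF})\|\le3/4$ for small $\varepsilon$. By Lemma 1(1), repetitions of these steps converge geometrically to $H'$, the matrix $H_F$ formed for $A'$. Hence $H'$ is cheap, and $H'=H_F+O(\varepsilon)$.

For any $e$, the vector $\rho=AH'e$ satisfies $\rho_v=\varepsilon(B\rho)_v$ on $F$. Therefore $\rho_{z_i}=\varepsilon^{\ell_i-1}\rho_{x_i}$. Let $P\in\mathcal P(s,k)$ have the entries $q_i\varepsilon^{1-\ell_i}$ at $(y_i,z_i)$ and zeros elsewhere. Then $PAH'=QAH'$, so
$$H_F(I-PA)H'=H_F(I-QA)H_F+O(\varepsilon).$$
The left side is cheap, as required. By Lemma 1(2), after absorbing the row scaling into $Q$, the matrix $I-Q\Sigma$ is cheap.

Finally, fix one path for every linked pair. A site lies on at most $(10w+1)^4$ of these paths, since there are at most $(10w+1)^2$ choices for each endpoint. Greedy colouring divides the paths into $w^{O(1)}$ vertex-disjoint families. Splitting a link matrix accordingly and using (4) proves part 3. ∎

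### 3.4. Using part of the iterate as memory

Put $W=I-\Sigma\ge0$.

**Lemma 7.** There is a set $M$ with exactly four sites in every tile such that, with $r=\lceil\log n\rceil$,
$$\|W_{MM}^{\,jr^2}\|\le\sqrt{n\kappa}\;2^{-j}\qquad(j\ge1).$$

**Proof.** The vector $\pi=\Sigma^{-T}\mathbf 1$ has entries in $[1,n\kappa]$ and satisfies $W^T\pi\le\pi$. Also $W\mathbf 1\le\mathbf 1$. By the Schur test, the matrix with entries $\widehat W_{xy}=W_{xy}\sqrt{\pi_x/\pi_y}$ has spectral norm at most $1$.

Join $x$ and $y$ if $\widehat W_{xy}$ or $\widehat W_{yx}$ exceeds $1/(4r)$. The degrees are less than $32r^2$. Take $J$ from Lemma 3 and divide each tile into four nearly equal parts. With probability $1-o(1)$, $J$ meets every part.

Expand $\mathbf 1^T\widehat W_{JJ}^{\,r^2}\mathbf 1$ as a sum over sequences of $r^2+1$ sites. Since $J$ is independent, the sequences with at most $r$ distinct sites contribute at most
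$$n^r\,r^{r^2+1}(4r)^{-r^2}\le r2^{-r^2}.$$
The other sequences have expected contribution at most $4^{-r}\mathbf 1^T\widehat W^{r^2}\mathbf 1\le1/n$. So some $J$ meets every part and has $\|\widehat W_{JJ}^{\,r^2}\|\le1/2$. Keep one site of $J$ in each part, and undo the scaling by $\pi$. ∎

Split $M$ into two *banks* $M_1$ and $M_2$, each with two sites per tile. Put
$$C=\Omega\setminus M,\qquad N=\Sigma_{MM},\qquad \Sigma_C=\Sigma/M .$$
We describe $e\in\mathbb C^\Omega$ by the coordinates
$$u=e_C,\qquad z=N^{-1}(\Sigma e)_M .$$
This change of coordinates and its inverse have norm at most $2$, and
$$(\Sigma e)_M=Nz,\qquad(\Sigma e)_C=\Sigma_Cu+\Sigma_{CM}z .$$
The vector $u$ is the error that remains to be removed, and $z$ will serve as memory.

**Proposition 6.** The following maps are cheap.

1. *Scale:* $(u,z)\mapsto(u,Dz)$, for a moderate real diagonal matrix $D$.
2. *Read:* $(u,z)\mapsto(u,z+Q\Sigma_Cu)$, for a link matrix $Q$ supported on $M\times C$.
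3. *Write:* $(u,z)\mapsto(u+Qz,z)$, for a link matrix $Q$ supported on $C\times M$.
4. *Move:* $(u,z)\mapsto(u,Qz)$, for a link matrix $Q$ supported on $M_2\times M_1$ or on $M_1\times M_2$.

**Proof.** If $D$ is diagonal and supported on $M$, the cheap matrix $I-D\Sigma$ acts as
$$(u,z)\mapsto(u,(I-DN)z).\tag{5}$$
Let $f$ be a polynomial of degree $\Lambda^{O(1)}$ with moderate coefficients. For $t=\Lambda^{O(1)}$, factor
$$f(\lambda)+(1-f(0))(1-\lambda)^t=\prod_j(1-\omega_j\lambda).$$
The complex numbers $\omega_j$ are roots of a monic polynomial with moderate coefficients, so they are moderate. The maps (5) with $D=\omega_jI$ together multiply $z$ by $f(N)+(1-f(0))W_{MM}^t$. By Lemma 7, a suitable $t$ makes the second term $O(\varepsilon)$. Thus $z\mapsto f(N)z$ is cheap.

Using truncated Neumann series, we conclude that $z\mapsto\mu z$ and $z\mapsto\mu N^{\pm1}z$ are cheap for moderate $\mu$.

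1. Multiply $z$ by $-\varepsilon N^{-1}$ and apply (5) with $\varepsilon^{-1}D$. The resulting matrix on $z$ is $D+O(\varepsilon)$.

For the other parts, let $G=I+\varepsilon Q\Sigma+O(\varepsilon^2)$ be the cheap matrix of Proposition 5.

2. Multiply $z$ by $\varepsilon$, apply $G$, and multiply $z$ by $\varepsilon^{-1}$. Up to $O(\varepsilon)$, the result is $(u,z+Q\Sigma_Cu)$.

3. Multiply $z$ by $\varepsilon^{-1}N^{-1}$, so that the residual on $M$ is $\varepsilon^{-1}$ times the original $z$. Apply $G$ and multiply $z$ by $\varepsilon N$. Up to $O(\varepsilon)$, the result is $(u+Qz,z)$.

4. Suppose that $Q$ is supported on $M_2\times M_1$. By part 1, set $z_{M_2}=0$. The polynomial construction, with $D$ supported on $M_1$, now multiplies $z_{M_1}$ by $\Sigma_{M_1M_1}^{-1}$ and keeps $z_{M_2}=0$. The residual on $M_1$ is then the original $z_{M_1}$. Apply $G$, multiply $z_{M_2}$ by $\varepsilon^{-1}$, and set $z_{M_1}=0$. Up to $O(\varepsilon)$, the result is $(u,Qz)$. ∎

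### 3.5. The upper bounds

**Proof of Theorem 3.** Regard the contents of a bank as two arrays $z'$ and $z''$, each with one entry per tile. A move transfers the data to the other bank. After $j$ moves, we keep the data belonging to a tile $U$ in the tile $\tau^j(U)$.

Since $\tau$ is an automorphism, one move can leave the arrays unchanged, perform disjoint swaps of entries of $z''$ along edges, or apply a moderate real linear map to each pair $(z'_U,z''_U)$. We add idle moves until the number of moves is a multiple of twice the order of $\tau$. The data are then back in the original bank and tiles.

By Propositions 5 and 6, each of the following operations is therefore a product of $O(\Delta)$ cheap matrices:

* apply a moderate real linear map to each pair $(z'_U,z''_U)$;
* permute $z''$ arbitrarily;
* for each tile $U$, add at most one component of $\Sigma_Cu$ located in $U$ to $z''_{\tau(U)}$;
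* for each tile $U$, subtract $z''_U$ from at most one component of $u$ located in $\tau(U)$.

In each of these products, all factors but at most one merely relocate or erase entries of $z$.

Let $Z$ be a moderate real matrix on $C$ with at most $n/\log^{11}n$ nonzero entries. We can assign a different tile to each nonzero entry $Z_{yx}$. The map
$$(u,z)\mapsto\big((I-Z\Sigma_C)u,\ 0\big)\tag{6}$$
is obtained as follows. We use $z'$ for storage and $z''$ for transport, and clear $z''$ after each round.

1. Set $z=0$. For each nonzero column $x$ of $Z$, read $(\Sigma_Cu)_x$ and send it to one tile assigned to that column. Reading one site per tile in each round, this takes at most $4w$ rounds.
2. Copy each value to all tiles assigned to its column. Doubling the number of copies in each round, this takes $O(\log n)$ rounds.
3. Multiply by the entries $Z_{yx}$, and add the values belonging to each row in pairs. This takes $O(\log n)$ rounds.
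4. Deliver each sum $(Z\Sigma_Cu)_y$ and subtract it from $u_y$, in at most $4w$ rounds. Then set $z=0$.

Thus (6) is a product of $O(w\Delta)$ cheap matrices. If instead $Z$ is diagonal, (6) is itself cheap: set $z=0$, apply $I-Z\Sigma$, and set $z=0$ again.

Apply Proposition 4 to $\Sigma_C$, run its sequence twice, and realize every step as in (6). The resulting map on $\mathbb C^n$ restricts the error to $C$, applies a matrix of norm at most $1/4$, and extends the result with zero residual outside $C$. Its norm is at most $1/4$.

This map is a product of $q\le\Delta\Lambda^{O(1)}$ cheap matrices. All but $\Lambda^{O(1)}$ of them have norm at most $1$ in the coordinates $(u,z)$. Hence all products of consecutive factors have a common moderate bound $\beta\ge1$. Replacing every factor by an approximation within $\varepsilon$ changes the whole product by at most
$$\beta\big((1+\beta\varepsilon)^q-1\big).$$
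This is at most $1/4$ when $\varepsilon=2^{-\Lambda^a}$ and $a$ is a large absolute constant. Each approximation uses $\Lambda^{O(1)}$ admissible steps. We obtain $\Delta\Lambda^{O(1)}$ admissible steps whose product has norm at most $1/2$, which proves (a) and (b). ∎

**Corollary 7.** Let $\mathcal A$ be a strong $\mathcal M$-tensor of any order, let $\mathbf b>0$, and define $\kappa$ and the relative error as in Proposition 1. Under the conditions of Theorem 3(a), there is a cycle of at most $(s+k+\frac n{s+k})\Lambda^c$ preconditioners in $\mathcal P(s,k)$ for which (2) converges to $\mathbf x_*$ from every sufficiently close start. Each cycle multiplies the norm of the relative error by at most $2/3$. With varying offsets, a cycle of length at most $\Lambda^c$ suffices.

Conversely, for every order and every pair $(s,k)$, there is such a system with $\kappa\le2n$, and starts arbitrarily close to $\mathbf x_*$, for which halving the relative error requires the number of steps stated in Theorem 2.

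**Proof.** By Proposition 1 and Theorem 3, the cycle can be chosen so that its derivative at $e=0$ has norm at most $1/2$. This gives the local contraction. For the converse, take the matrix $A$ from the proof of Theorem 2, and put $\mathcal A=A\mathcal I$ and $\mathbf b=A\mathbf 1$. Then $\mathbf x_*=\mathbf 1$, and (2) is linear in the relative error. ∎

## 4. Examples

The following examples are exact calculations.

**Example 1.** Let $2n\le\kappa\le n^{O(1)}$. Theorems 2 and 3, together with (3), give these worst-case counts.

| Offsets | Steps needed to halve the error |
|---|---|
| one of $s,k$ divides the other | between $n/2$ and $n$ |
| $s=\lfloor n^\gamma\rfloor$, $k=s+1$, for fixed $0<\gamma<1$ | $n^{\max(\gamma,1-\gamma)+o(1)}$ |
| best fixed pair | $n^{1/2+o(1)}$ |
| offsets varying with the step | $n^{o(1)}$ |

The experiments in [1] use $s,k\in\{1,2\}$ or $s=k=n-1$, and all these pairs belong to the first row. For $s=\lfloor\sqrt n\rfloor$, moving the lower diagonal from $k=s$ to $k=s+1$ lowers the exponent from $1$ to $1/2$.

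**Example 2.** The parameter range $\alpha_i,\beta_i\in[0,1]$ with $D=I$ cannot give such bounds, even if the parameters and offsets vary. Let $A=I-W$ be $\kappa$-dominant, with unit diagonal and all row sums equal to $1/\kappa$, where $\kappa\ge2$. Every preconditioner in this range has the form $P=I+Q$ with $0\le Q\le W$. Hence
$$I-PA=W-Q+QW\ge0,\qquad(I-PA)\mathbf 1\ge(1-2/\kappa)\mathbf 1 .$$
A product of $t$ such steps has norm at least $1-2t/\kappa$, so halving the error takes at least $\kappa/4$ steps. For $\kappa=n^{10}$ this is $n^{10}/4$, whereas $n^{1/2+o(1)}$ steps suffice with free entries on two fixed off-diagonals and a complex main diagonal.

## 5. Concluding remarks

For free step-dependent entries, we determined the worst-case iteration count of the two-diagonal preconditioners of [1], up to a factor $\Lambda^{O(1)}$, when $\kappa\ge2n$ and the offsets are coprime and within a factor two of each other. For polynomially bounded $\kappa$, the offsets $s=\lfloor\sqrt n\rfloor$ and $k=s+1$ attain the best exponent among all fixed pairs. Varying the offsets removes the polynomial dependence on $n$.

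The construction is not a practical solver. It uses very large and very small entries, its intermediate errors can be large, and rounding is not analysed. For $m>2$ we give no estimate of the neighbourhood of convergence. It remains open whether a real main diagonal suffices, whether $\Lambda$ can be replaced by $\log(n\kappa)$, and whether Theorem 2 is nearly sharp for the remaining pairs of offsets.
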